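# A Short Proof of a Corrected Smoothing Bound for Time-Varying Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main theorem of Mulvaney-Kemp, Fattahi, and Lavaei on time-varying optimal power flow (OPF). For a stochastic backward-in-time model with bounded, zero-mean noise, that theorem bounds the distance of a trajectory from the global solution, assuming Lipschitz data and one-point strong convexity after smoothing. We show that the theorem is false as printed, and we give a short proof of a corrected version for the same model and assumptions. The proof is a single scalar recursion for the expected distance. The corrected bound has one additional term, caused by two steps of the model that receive no smoothing. It implies the printed inequality, with its original constants, whenever $\eta(L+l)\le\max\{19,\,2\lambda^{-3/2}\}$, where $\eta$ is the step size, $L$ and $l$ are the Lipschitz constants, and $\lambda$ is the expansion rate. For $0<\lambda\le1$, this threshold is optimal up to an absolute constant factor.

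**Index Terms**

Optimal power flow, time-varying optimization, one-point convexity, local search

## I. Introduction

Optimal power flow (OPF) selects the cheapest operating point of a power network that meets the demand. The problem is nonconvex and can have poor local solutions [2]. It must also be solved repeatedly as the load changes, typically by a local search that starts from the previous solution. It is therefore important to know when the resulting trajectory approaches a global solution.

One line of research studies this question in continuous time. The paper [3] describes local trajectories by a differential equation, and [4] gives conditions under which its solutions escape spurious local minima. These results concern deterministic data variation.

A second line of research studies the smoothing effect of noise. Kleinberg, Li, and Yuan [5] analyze stochastic gradient descent when the objective becomes one-point strongly convex after convolution with the noise; see also [6]. Mulvaney-Kemp, Fattahi, and Lavaei [1] bring this idea to OPF by reading the optimality conditions backward in time. Their Theorem 1 bounds the distance between the final point of the trajectory and the global solution. Its proof adapts the martingale argument of [5]. It uses two auxiliary sequences, a term-by-term expansion of a squared norm, a submartingale with drift, and conversions back to the original variables. We are not aware of another proof or of a correction.

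In this work, we replace that argument with a recursion for the expected distance. Working with the distance rather than its square removes all cross terms, and the triangle inequality handles the accumulated noise. The model and assumptions are those of [1], namely bounded zero-mean noise, Lipschitz data, and one-point strong convexity after smoothing.

*We do not prove the printed statement for all of its parameters, because it is false.* Two explicit examples satisfy all of its hypotheses and violate its conclusion. Instead, we prove a corrected bound with one additional term and no additional hypothesis (Theorem 1). It yields the printed inequality unchanged when $\eta(L+l)\le\max\{19,2\lambda^{-3/2}\}$ (Corollary 1). For $\lambda\le1$, only the constant factor in this threshold can be improved (Proposition 1).

The backward mapping is due to [1]. The idea of separating the most recent noise from the iterate is due to [5]. Passing from strong monotonicity to a norm inequality by Cauchy–Schwarz is classical in the analysis of the proximal point method [7]. No result from these papers is used in the proofs.

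## II. Mathematical Model of Time-Varying OPF

### A. Backward-In-Time Mapping

After the equality constraints are eliminated and the remaining constraints are penalized, [1] models time-varying OPF as the sequence of problems

$$\min_{\mathbf z}\ \Gamma_k(\mathbf z)+\frac1{2\eta}\|\mathbf z-\mathbf z_{k-1}\|^2,\qquad k=1,\dots,T, \tag{1}$$

where $\eta>0$ and $\|\cdot\|$ is the Euclidean norm. A stationary point $\mathbf z_k$ satisfies $\mathbf z_{k-1}=\mathbf z_k+\eta\nabla\Gamma_k(\mathbf z_k)$. Write $\nabla\Gamma_\tau-\nabla\Gamma_{\tau+1}=\zeta_\tau-\omega_\tau$, with a deterministic function $\zeta_\tau$ and a random vector $\omega_\tau$. This gives the model [1, (12)–(13)]:

$$\mathbf z_k=\mathbf z_{k+1}+\eta\nabla\Gamma_T(\mathbf z_{k+1})+\eta\sum_{\tau=k+1}^{T-1}\big(\zeta_\tau(\mathbf z_{k+1})-\omega_\tau\big),\qquad k=T-1,\dots,0. \tag{2}$$

As in the proof in [1], the function $\Gamma_T$ and the point $\mathbf z_T$ are fixed, and the noise is revealed backward in time. Precisely, let $\mathcal W$ be the family of noise distributions, denoted by $W(\mathbf z)$ in [1]. Each has mean zero and is supported on $\{\|\omega\|\le r\}$. The conditional law of $\omega_k$ given $\omega_{k+1},\dots,\omega_{T-1}$ belongs to $\mathcal W$. This covers both independent and state-dependent noise.

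### B. Assumptions and the Existing Bound

*Assumption 1 (Smoothness):* The map $\nabla\Gamma_T$ is $L$-Lipschitz, and each $\zeta_\tau$ is $l$-Lipschitz.

*Assumption 2 (Implicit Convexity):* There are a point $\mathbf z^*$ and constants $c,c'>0$ such that, for all $\mathbf y$, all $W\in\mathcal W$, and $0\le k\le T-2$,

$$\big\langle \mathbf y-\mathbf z^*,\ \mathbb E_{\omega\sim W}\nabla\Gamma_T(\mathbf y-\eta\omega)\big\rangle\ge c\,\|\mathbf y-\mathbf z^*\|^2, \tag{3}$$

$$\Big\langle \mathbf y-\mathbf z^*,\ \sum_{\tau=k+1}^{T-1}\mathbb E_{\omega\sim W}\,\zeta_\tau(\mathbf y-\eta\omega)\Big\rangle\ge -c'\|\mathbf y-\mathbf z^*\|^2. \tag{4}$$

These are the assumptions of [1], with the constants uniform in $\mathbf y$, as they are used there. In (3), the gradient and the expectation have been interchanged, which is valid because $\nabla\Gamma_T$ is continuous and $\omega$ is bounded.

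Define $\lambda=\eta(c-c')$, and let $\mathbf z^*$ be the global minimizer of $\Gamma_T$. Theorem 1 of [1] asserts that if $c\ge c'$, $r\ge1$, and $2\eta^2L<1$, then

$$\|\mathbf z_T-\mathbf z^*\|^2\le\frac1{1-2\eta^2L}\left(\mathcal D+\frac{\mathbb E\|\mathbf z_0-\mathbf z^*\|^2+8\eta^2r^2T^2}{(1+\lambda)^{T-1}}\right), \tag{5}$$

where

$$\mathcal D=\Big(\frac4\lambda+\frac4{\lambda^2}\Big)\eta^3r^2l+\frac{16\,\eta^2r^2(1+\lambda)^2(1+2\lambda)^2}{\lambda^4}. \tag{6}$$

If $c=c'$, then $\mathcal D=\infty$ and there is nothing to prove. Hence, we take $\lambda>0$ throughout.

## III. Theoretical Analysis of Dynamics

### A. The Corrected Bound

*Theorem 1:* Consider the model (2) with $\mathbf z_T$ and the noise as in Subsection II-A. Under Assumptions 1 and 2 with $c>c'$,

$$\|\mathbf z_T-\mathbf z^*\|^2\le\frac{\mathbb E\|\mathbf z_0-\mathbf z^*\|^2}{(1+\lambda)^{T}}+2\eta^2r^2\Big(1+\frac1\lambda\Big)^4+\mathcal B, \tag{7}$$

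where

$$\mathcal B=\frac{2\eta^4r^2(L+l)^2}{\lambda(1+\lambda)}. \tag{8}$$

The proof is given in Appendix A. Theorem 1 needs neither $r\ge1$ nor $2\eta^2L<1$. It also dispenses with the prefactor and the $T^2$ term of (5), and its second term is at most $\mathcal D/8$.

The term $\mathcal B$ has a simple origin. Since $\mathbf z_T$ and $\mathbf z_{T-1}$ are not random, the first two backward steps evaluate the gradients without any averaging. These are the only steps at which the Lipschitz constants enter the proof.

*Corollary 1:* Under the hypotheses of Theorem 1, suppose that $2\eta^2L<1$. Then (5) holds with $\mathcal D$ replaced by $\max\{\mathcal D,\frac87\mathcal B\}$. In particular, (5) holds exactly as printed if

$$\eta(L+l)\le\max\{19,\ 2\lambda^{-3/2}\}. \tag{9}$$

Two variants of the model follow from the same argument. They are verified, together with Corollary 1, in Appendix B.

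*Remark 1:* Suppose that the first backward step is also noisy, so that the sum in (2) includes $\tau=T$, with $\zeta_T=0$ and a noise $\omega_T$ of the same kind. Then (5) holds for every $l$, provided that $\eta L\le20$ and $2\eta^2L<1$. In this case, it holds even without the prefactor.

*Remark 2:* If the trajectory is computed forward from $\mathbf z_0$, then $\mathbf z_T$ depends on the noise. Under Assumptions 1 and 2 with $c>c'$, every sequence that satisfies (2) with $\|\omega_\tau\|\le r$ still obeys

$$\|\mathbf z_T-\mathbf z^*\|\le\frac{\|\mathbf z_0-\mathbf z^*\|}{(1+\lambda)^T}+\eta r\Big(\frac{\eta L}{\lambda}+\frac{1+\eta l}{\lambda^2}\Big). \tag{10}$$

### B. Illustrative Counterexamples

In this subsection, we show that (5) needs a correction. Both examples are one-dimensional instances of the model (2); they are not derived from a power network. In both, $z^*=0$ is the global minimizer of $\Gamma_T$, $\eta r=1$, and the $\omega_\tau$ are independent and uniform on $\{-r,r\}$. Smoothing therefore averages the values at $y-1$ and $y+1$. Since

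$$\cos\big(\tfrac\pi2(y-1)+\theta\big)+\cos\big(\tfrac\pi2(y+1)+\theta\big)=0\qquad\text{for all }y,\theta, \tag{11}$$

a sinusoid of period 4 has no effect on Assumption 2, regardless of its amplitude.

*Example 1 (Large $l$):* Fix $T\ge2$ and a positive integer $n$. Let $\eta=r=1$ and

$$\Gamma_T(z)=z^2/8,\qquad \zeta_{T-1}(z)=-25n\cos(\pi z/2).$$

If $T\ge3$, set $\zeta_{T-2}=-\zeta_{T-1}$ and let all other $\zeta_\tau$ vanish. By (11), the assumptions hold with $L=c=1/4$, $c'=1/8$, and $l=40n$. Thus, $\lambda=1/8$, $2\eta^2L=1/2$, and $\mathcal D=11520\,n+129600$.

Starting from $z_T=16n$, the model gives

$$z_{T-1}=20n,\qquad z_{T-2}=25n-25n-\omega_{T-1}=-\omega_{T-1}.$$

In all remaining steps the functions $\zeta_\tau$ sum to zero, so $z_0$ does not depend on $n$. The left side of (5) is $256n^2$, whereas its right side is affine in $n$. Hence, (5) fails for every $T\ge2$ once $n$ is large. For instance, if $T=2$ and $n=200$, the left side exceeds $10^7$ and the right side is below $5\cdot10^6$.

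*Example 2 (Large $\eta L$):* Let $T=2$, $\zeta_1=0$, and let $N$ be a positive integer with $N\equiv3\pmod4$. Set $1/\eta=r=4(1+\pi N)$ and

$$\Gamma_2(z)=\frac1\eta\Big(\frac{z^2}2+\frac{4N}\pi\big(1-\cos\tfrac{\pi z}2\big)\Big),\qquad\text{so that}\qquad \eta\Gamma_2'(z)=z+2N\sin\tfrac{\pi z}2 .$$

By (11), the assumptions hold with $\eta c=1$, $\eta c'=1/2$, $\eta L=1+\pi N$, and $l=0$. Thus, $\lambda=1/2$, $2\eta^2L=1/2$, and $\mathcal D=2304$.

Starting from $z_2=N$, we obtain $z_1=0$ and $z_0=\pm1$. Inequality (5) then reads $N^2\le2(2304+22)=4652$, which is false for $N=71$.

In both examples, $\Gamma_k''(z_k)>0$ for $k=1,\dots,T$, so every such $z_k$ is a strict local minimizer of (1).

The examples point to two steps in the proof in [1]. First, Lemma 1 of [1] at $t=1$ averages over a noise $\omega_0$ that does not occur in the dynamics [1, (27)]. Second, the cross term in [1, (53)] carries an extra factor of $\eta$, so that $1-2\eta^2L$ should read $1-2\eta L$. If one adds the missing noise and replaces $2\eta^2L$ by $2\eta L$ in both the hypothesis and the bound, the resulting statement follows from the proof of Remark 1.

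### C. The Effect of the Lipschitz Constants

In Examples 1 and 2, the quantities $\lambda$, $\eta r$, $T$, and $\mathbb E[z_0^2]$ stay fixed, while $z_T^2$ grows like $(\eta l)^2$ and $(\eta L)^2$, respectively. Therefore, the quadratic dependence of $\mathcal B$ on each Lipschitz constant cannot be avoided. The next proposition shows that the dependence of (9) on $\lambda$ is also correct.

*Proposition 1:* For every $\lambda\in(0,1]$, there is an instance with $T=2$ and $\eta(L+l)\le6502\,\lambda^{-3/2}$ that satisfies all hypotheses of [1, Theorem 1] and violates (5).

The proof is given in Appendix C. We have not tried to optimize the constant.

## IV. Conclusion

This paper studies the backward-in-time model of time-varying OPF proposed in [1], under bounded zero-mean noise, Lipschitz data, and implicit convexity. A single recursion for the expected distance shows that the influence of the initial point on the error bound decays geometrically, which is the qualitative conclusion of [1]. The printed inequality fails in general because two steps of the model are not smoothed. It becomes valid after one term is added, and it is valid unchanged under (9). For $\lambda\le1$, that condition is optimal up to a constant factor.

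## References

[1] J. Mulvaney-Kemp, S. Fattahi, and J. Lavaei, "Smoothing property of load variation promotes finding global solutions of time-varying optimal power flow," authors' manuscript, 2020. Available: https://lavaei.ieor.berkeley.edu/DOPF_2020_2.pdf. All statements about [1] refer to the manuscript version.

[2] W. A. Bukhsh, A. Grothey, K. I. M. McKinnon, and P. A. Trodden, "Local solutions of the optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 28, no. 4, pp. 4780–4788, 2013.

[3] S. Fattahi, C. Josz, Y. Ding, R. Mohammadi, J. Lavaei, and S. Sojoudi, "On the absence of spurious local trajectories in time-varying nonconvex optimization," arXiv:1905.09937, 2019.

[4] Y. Ding, J. Lavaei, and M. Arcak, "Time-variation in online nonconvex optimization enables escaping from spurious local minima," arXiv:1912.00561, 2019.

[5] R. Kleinberg, Y. Li, and Y. Yuan, "An alternative view: When does SGD escape local minima?" arXiv:1802.06175, 2018.

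[6] H. Vardhan and S. U. Stich, "Tackling benign nonconvexity with smoothing and stochastic gradients," arXiv:2202.09052, 2022.

[7] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, no. 5, pp. 877–898, 1976.

## Appendix A: Proof of Theorem 1

Translate so that $\mathbf z^*=0$, and reverse time by setting $\mathbf x_t=\mathbf z_{T-t}$ and $\xi_t=\eta\omega_{T-t}$. Let $\rho=\eta r$, so that $\|\xi_t\|\le\rho$. For $0\le t\le T-1$, the model (2) becomes

$$\mathbf x_{t+1}=F_t(\mathbf x_t)-(\xi_1+\dots+\xi_t),\qquad F_t=\mathrm{id}+\eta\nabla\Gamma_T+\eta\sum_{\tau=T-t}^{T-1}\zeta_\tau. \tag{12}$$

In particular, $\mathbf x_t$ is a bounded function of $\xi_1,\dots,\xi_{t-1}$.

For $W\in\mathcal W$, let $\bar F_t(\mathbf y)=\mathbb E_{\omega\sim W}F_t(\mathbf y-\eta\omega)$. Since $\omega$ has mean zero, adding (3) and (4) gives $\langle\mathbf y,\bar F_t(\mathbf y)\rangle\ge(1+\lambda)\|\mathbf y\|^2$. (For $t=0$, (3) alone suffices.) By Cauchy–Schwarz,

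$$(1+\lambda)\|\mathbf y\|\le\|\bar F_t(\mathbf y)\|. \tag{13}$$

Let $m_t=\mathbb E\|\mathbf x_t\|$. We claim that

$$(1+\lambda)m_t\le m_{t+1}+e_t,\qquad e_t=\begin{cases}\rho(1+\lambda)(t+1),&t\ge2,\\ \eta\rho(L+l),&t\le1.\end{cases} \tag{14}$$

- If $t\ge2$, then $\mathbf y=\mathbf x_t+\xi_{t-1}$ depends only on $\xi_1,\dots,\xi_{t-2}$. Given these vectors, the conditional mean of $F_t(\mathbf x_t)$ is $\bar F_t(\mathbf y)$, where $W$ is the conditional law of $\xi_{t-1}/\eta$. By (13), Jensen's inequality, and (12),

$$(1+\lambda)(m_t-\rho)\le(1+\lambda)\,\mathbb E\|\mathbf y\|\le\mathbb E\|F_t(\mathbf x_t)\|\le m_{t+1}+t\rho. \tag{15}$$

  This implies (14), because $t+1+\lambda\le(1+\lambda)(t+1)$.

- If $t\le1$, take any $W\in\mathcal W$. The map $F_t-\mathrm{id}$ is $\eta(L+tl)$-Lipschitz and the noise has mean zero, so $\|\bar F_t-F_t\|\le\eta\rho(L+tl)$ at every point. Hence, (13) gives

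$$(1+\lambda)\|\mathbf x_t\|\le\|F_t(\mathbf x_t)\|+\eta\rho(L+tl). \tag{16}$$

  This implies (14), because $\mathbf x_t$ is deterministic and $F_t(\mathbf x_t)=\mathbb E[\mathbf x_{t+1}]$.

Now let $q=1/(1+\lambda)$, so that $1-q=q\lambda$. Then (14) reads $m_t\le q\,m_{t+1}+(1-q)\,e_t/\lambda$. By convexity of the square, $m_t^2\le q\,m_{t+1}^2+q\,e_t^2/\lambda$. Iterating, we obtain

$$\|\mathbf x_0\|^2\le q^T m_T^2+\frac1\lambda\sum_{t=0}^{T-1}q^{t+1}e_t^2. \tag{17}$$

We have $m_T^2\le\mathbb E\|\mathbf x_T\|^2$. The terms with $t\le1$ contribute at most $2q\eta^2\rho^2(L+l)^2/\lambda=\mathcal B$. The remaining terms contribute at most

$$\frac{\rho^2(1+\lambda)^2}{\lambda}\sum_{n\ge1}n^2q^n=\frac{\rho^2(1+\lambda)^3(2+\lambda)}{\lambda^4}\le2\rho^2\Big(1+\frac1\lambda\Big)^4. \tag{18}$$

This proves (7). □

## Appendix B: Proofs of Corollary 1 and the Remarks

*Proof of Corollary 1:* By (6), the second term of (7) is at most $\mathcal D/8$. Moreover, $\mathcal D/8+\mathcal B\le\max\{\mathcal D,\frac87\mathcal B\}$ and $1/(1-2\eta^2L)\ge1$. This proves the first statement.

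For the second, let $h=(1+\lambda)^3(1+2\lambda)^2/\lambda^3$, so that

$$\mathcal D\ge\frac{16\rho^2h}{\lambda(1+\lambda)}. \tag{19}$$

By (8), we have $\mathcal B\le\frac78\mathcal D$ whenever $\eta^2(L+l)^2\le7h$. Clearly, $h\ge\lambda^{-3}$. The AM–GM inequality gives $(1+\lambda)^3\ge27\lambda^2/4$ and $(1+2\lambda)^2\ge8\lambda$, so $h\ge54$ as well. Since $19^2\le7\cdot54$ and $2^2\le7$, condition (9) suffices. □

*Proof of Remark 1:* The sum in (12) now starts with $\xi_0=\eta\omega_T$. Hence, (15) applies to every $t\ge1$, with $(t+1)\rho$ in place of $t\rho$. Together with (16) at $t=0$, this gives (17) with $e_0=\eta\rho L$ and $e_t=2\rho(1+\lambda)(t+1)$ for $t\ge1$.

By (18), the terms with $t\ge1$ contribute at most $8\rho^2(1+1/\lambda)^4\le\mathcal D/2$. The term with $t=0$ equals $\rho^2(\eta L)^2/(\lambda(1+\lambda))$. By (19), it is at most $\mathcal D/2$, because $(\eta L)^2\le400\le8h$. Thus, $\|\mathbf x_0\|^2\le q^T\,\mathbb E\|\mathbf x_T\|^2+\mathcal D$ whenever $\eta L\le20$. □

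*Proof of Remark 2:* Inequality (16) holds at every point and for every $t$. With (12), it gives

$$(1+\lambda)\|\mathbf x_t\|\le\|\mathbf x_{t+1}\|+\rho\big(\eta L+t(1+\eta l)\big).$$

Iterating, and using $\sum_{t\ge0}q^{t+1}=1/\lambda$ and $\sum_{t\ge0}tq^{t+1}=1/\lambda^2$, yields (10). □

## Appendix C: Proof of Proposition 1

Let $T=2$, $\eta=1/16$, $r=16$, and let $\omega_1$ be uniform on $\{-r,r\}$. Set $N=500\lambda^{-5/2}$, $z_2=N$, and

$$\eta\Gamma_2(z)=\lambda z^2,\qquad \eta\zeta_1(z)=-4\lambda(1+\lambda)N\cos\Big(\frac\pi2\big(z-(1+2\lambda)N\big)\Big).$$

By (11), the assumptions hold with $z^*=0$, $\eta L=\eta c=2\lambda$, $\eta c'=\lambda$, and

$$\eta l=2\pi\lambda(1+\lambda)N\le6500\lambda^{-3/2}.$$

Thus, $2\eta^2L=\lambda/4<1$ and $\eta(L+l)\le6502\lambda^{-3/2}$.

The model gives $z_1=(1+2\lambda)N$ and $z_0=N-\eta\omega_1$, so $\mathbb E[z_0^2]=N^2+1$. Inequality (5) would therefore state that

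$$\Big(1-\frac\lambda4\Big)N^2\le\mathcal D+\frac{N^2+33}{1+\lambda}.$$

Since $\lambda/(1+\lambda)\ge\lambda/2$, this would imply $\lambda N^2/4\le\mathcal D+33$. However, $\lambda N^2/4=62500\lambda^{-4}$, while (6) gives

$$\mathcal D+33\le8\cdot6500\,\lambda^{-7/2}+576\,\lambda^{-4}+33\le52609\,\lambda^{-4}.$$

Hence, (5) fails. □
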